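# The Sample Complexity of Concave Multi-Armed Bandits on Lattices

Claude

*Autonomous unpublished manuscript*

# 1 Introduction

## 1.1 Overview of Known Results

A seller who chooses one of $n$ prices, and sees only noisy profits, faces a multi-armed bandit problem. Suppose that an $\varepsilon$-optimal arm must be found with probability at least $1-\delta$. For unrelated arms, $\Theta(n\varepsilon^{-2}\log(1/\delta))$ samples are necessary and sufficient [2, 3]. Szögi [1, Theorems 11 and 12] showed that if the means form a concave sequence, then

$$\mathcal O\left(\frac1{\varepsilon^2}\left((\log n)^2+\log n\cdot\log\frac1\delta\right)\right)$$

samples suffice, with no bound on the size of the means. For the same problem, Zhang, Zheng and Lavaei [4] obtained $\mathcal O(\varepsilon^{-2}(\log n+\log(1/\delta)))$ for small $\delta$. In both bounds, the cost of searching among the arms is multiplied by $\varepsilon^{-2}$.

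The problem in which every point of a convex body is an arm has a large literature [5, 6]. For concave $f:[0,1]\to[0,1]$, Carpentier, Rouyer, Tsybakov and Akhavan [7] recently removed all logarithms of $1/\varepsilon$. Their algorithm takes $\mathcal O(\varepsilon^{-2}\log(1/\delta)(\log\log(1/\delta))^4)$ samples.

If the seller sets $d$ prices at once, the arms are lattice points. The continuous algorithms then do not apply, because they sample between the arms. The methods of [4] cover grids under the stronger assumption of $L^\natural$-concavity. For noiseless comparisons of integer points in a ball of radius $\rho$, the algorithm of [8] makes $2^{\mathcal O(d^2\log d)}\log\rho$ queries, and exponentially many are necessary [9].

## 1.2 Contributions of the Paper

We determine the sample complexity of the concave problem up to a constant factor, in every fixed dimension. The cost of searching and the cost of noise turn out to add.

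- For the $n$ arms of [1], the optimal sample complexity is
$$\Theta\left(\log n+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

- Let the arms be the $N$ integer points of any bounded convex set in $\mathbb R^d$, and let the means be concave with range at most $B\le\infty$. Then
$$2^{\mathcal O(d)}\left(\log\left(2+\min\left\{N,\frac B\varepsilon\right\}\right)+\frac1{\varepsilon^2}\log\frac1\delta\right)$$
samples suffice (Theorem 2). No Lipschitz constant or gap is assumed.

- In the worst case over arm sets, only the base of the exponential in this bound can be improved (Theorem 3).

The algorithm alternates between cutting a set of arms and splitting it. Two estimates control the cost. Only $2^{\mathcal O(d)}$ pieces are ever created (Theorem 1), and few cuts need precise estimates, however many arms there are (Lemma 8).

Several ingredients come from earlier work. Cutting and splitting goes back to Lenstra [10], and fixing a residue class is used by Dadush, Eisenbrand and Rothvoss [11]. Refining estimates until a cut is visible appears in [5]. Spending less failure probability at coarse precision appears in [7].

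Subspace flatness theorems [12, 13] would give $(\log 2d)^{\mathcal O(d)}2^{\mathcal O(d)}$ pieces. To reach $2^{\mathcal O(d)}$ we study the vanishing of Laurent polynomials. This viewpoint on lattice polytopes is taken by Ambro and Ito [14] and is related to that of Wang and Xue [13]. Our potential is modelled on the $H$-invariant of Kähler geometry [15]. Integer programming has recently been solved in single-exponential time [16, 17]. We use no result of those two papers and have not compared Theorem 1 with their geometric lemmas, so we claim no priority for that auxiliary theorem.

# 2 Definitions

Logarithms are natural. The standard results that we use are stated in Appendix A.

## 2.1 Concave Bandits on a Lattice

**Assumption 1.** *The set of arms $\mathcal A\subset\mathbb Z^d$ has $N$ elements, $1\le N<\infty$, and $\mathcal A=\operatorname{conv}(\mathcal A)\cap\mathbb Z^d$.*

**Assumption 2.** *Arm $x$ has mean $f(x)$, where $f:\operatorname{conv}(\mathcal A)\to\mathbb R$ is an unknown concave function with $\max_{\mathcal A}f-\min_{\mathcal A}f\le B$. The value $B=\infty$ is allowed.*

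**Assumption 3.** *The rewards are independent and 1-subgaussian.*

We replace $f$ by the least concave majorant of its values on $\mathcal A$. The means do not change, and $f$ becomes a minimum of finitely many affine functions. In particular, it has a supergradient at every point.

**Definition 1.** *An algorithm is $(\varepsilon,\delta)$-PAC if, on every instance, it returns an arm $x$ with $f(x)\ge\max_{\mathcal A}f-\varepsilon$ with probability at least $1-\delta$. It has sample complexity $T$ if it never takes more than $T$ samples.*

## 2.2 Wide Sets and Centres

Let $X$ be a finite subset of $\mathbb Z^d$ with $|X|\ge2$. Write $K=\operatorname{conv}X$, $m=\dim K$ and $\Lambda=\mathbb Z^d\cap\operatorname{aff}X$. Volumes are $m$-dimensional, normalized so that $\Lambda$ has determinant 1.

**Definition 2.** *The set $X$ is wide if $(z+K)/2$ meets $\Lambda$ for every $z\in\operatorname{aff}X$. A point $u\in K\cap\Lambda$ is a centre of $X$ if the symmetric body $D_u=(K-u)\cap(u-K)$ satisfies $\operatorname{vol}D_u\ge4^{-m}\operatorname{vol}K$.*

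**Lemma 1.** *Every wide set has a centre.*

*Proof.* By Fubini's theorem, $\int_K\operatorname{vol}D_z\,dz=2^{-m}(\operatorname{vol}K)^2$. Hence some $z\in K$ has $\operatorname{vol}D_z\ge2^{-m}\operatorname{vol}K$. Take $u\in\Lambda\cap(z+K)/2$. Convexity gives $u+D_z/2\subset K$, so $D_u\supset D_z/2$. □

# 3 Splitting Sets That Are Not Wide

This section constructs a potential that pays for all the splits made by the algorithm.

**Theorem 1.** *There is a function $\Phi$ on the finite nonempty subsets of $\mathbb Z^d$ with the following properties.*

1. *$1\le\Phi(X)\le(27/4)^d$.*
2. *If $X'\subset X$, then $\Phi(X')\le\Phi(X)$.*
3. *If $|X|\ge2$ and $X$ is not wide, then $X$ can be partitioned into nonempty sections $X_1,\dots,X_k$ by parallel hyperplanes, with $k\ge2$ and $\sum_i\Phi(X_i)\le\Phi(X)$.*

## 3.1 The Potential

Let $\mathbb T=(\mathbb C\setminus\{0\})^d$, with coordinatewise multiplication and identity $\mathbf 1$. For a plurisubharmonic (psh) function $\varphi$ and $x\in\mathbb T$, put

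$$c_x(\varphi)=\sup\{c\ge0: e^{-2c\varphi}\text{ is integrable near }x\}.$$

Let $V(X)$ be the span of the monomials $z^y$, $y\in X$, and let $M=|X|$. For a basis $s=(s_1,\dots,s_M)$ of $V(X)$ and weights $\lambda\in[0,\infty)^M$, define

$$\varphi_{s,\lambda}=\max_{j:\lambda_j>0}\frac{\log|s_j|}{\lambda_j},\qquad c_x(s,\lambda)=c_x(\varphi_{s,\lambda}),$$

with the convention $c_x(s,0)=0$. The potential is

$$\Phi(X)=\inf_{s,\lambda}\ e^{2c_{\mathbf 1}(s,\lambda)}\sum_{j=1}^Me^{-\lambda_j}.\tag{1}$$

Multiplying the $s_j$ by nonzero constants or monomials does not change $c_x$. In local arguments we may therefore assume $|s_j|<1$, and the following facts are then immediate.

- **(P1)** The exponent $c_x(s,\lambda)$ is nondecreasing in each $\lambda_j$, and $c_x(s,t\lambda)=t\,c_x(s,\lambda)$ for $t>0$.
- **(P2)** If $c_x(s,\lambda)<\infty$, then some $\lambda_j$ is zero, because some $s_j$ does not vanish at $x$.
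- **(P3)** The functions $z\mapsto s_j(xz)$ form a basis of $V(X)$ whose exponent at $\mathbf 1$ is $c_x(s,\lambda)$.
- **(P4)** Let $\lambda_1\ge\dots\ge\lambda_M$. Give functions $s'_i\in\operatorname{span}(s_1,\dots,s_{j(i)})$ the weights $\lambda'_i=\lambda_{j(i)}$. Then $\varphi_{s',\lambda'}\le\varphi_{s,\lambda}+\mathcal O(1)$ locally, so $c_x(s',\lambda')\le c_x(s,\lambda)$.

By (P4), when the weights are sorted, $c_x(s,\lambda)$ depends on $s$ only through the flag $V_j=\operatorname{span}(s_1,\dots,s_j)$. We may thus take $s$ orthonormal, for the Hermitian product in which the monomials are orthonormal.

The proof of Theorem 1 rests on four lemmas.

**Lemma 2.** *The function $c_{\mathbf 1}(s,\lambda)$ is lower semicontinuous in $(s,\lambda)$, and the infimum in (1) is attained.*

*Proof.* Let $(s^n,\lambda^n)\to(s,\lambda)$, where we may assume $\lambda\ne0$. Fix $t\in(0,1)$. For large $n$ we have $\lambda^n\ge t\lambda$, so $c_{\mathbf 1}(s^n,\lambda^n)\ge t\,c_{\mathbf 1}(s^n,\lambda)$ by (P1). Also $\varphi_{s^n,\lambda}\to\varphi_{s,\lambda}$ in $L^1_{\rm loc}$. Statement 3 gives lower semicontinuity.

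The exponent $c_{\mathbf 1}(\log|s_1|)$ is positive and lower semicontinuous on the unit sphere of $V(X)$, so it is at least some $c_0>0$. By (P1) and (P2), the expression in (1) is at least $\exp(2c_0\max_j\lambda_j)$ for orthonormal $s$. The infimum can therefore be taken over a compact set. □

## 3.2 Structure of a Minimizer

In the next three lemmas, $X$ has dimension $d$, and $(s,\lambda)$ is a minimizer of (1) with sorted weights and $\lambda\ne0$. Put

$$\varphi=\varphi_{s,\lambda},\qquad\alpha=c_{\mathbf 1}(\varphi)\in(0,\infty),\qquad Z=\{x\in\mathbb T:c_x(\varphi)\le\alpha\}.$$

The set $Z$ is closed in $\mathbb T$ and contains $\mathbf 1$. We write $\log|z|=(\log|z_1|,\dots,\log|z_d|)$.

**Lemma 3.** *If $Z$ is not compact, then $X$ has a partition as in Theorem 1.*

*Proof.* Choose $x_n\in Z$ such that $\xi_n=\log|x_n|$ satisfies $\|\xi_n\|\to\infty$ and $\xi_n/\|\xi_n\|\to w$. Orthonormalize the bases $s(x_n\,\cdot)$ and pass to a convergent subsequence. The limit defines a flag $(V'_j)$. By (P3), (P4) and Lemma 2, its exponent at $\mathbf 1$ with weights $\lambda$ is at most $\alpha$.

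The Plücker coordinates of a $j$-dimensional subspace of $V(X)$ are indexed by the $j$-element sets $I\subset X$. Substituting $x_nz$ for $z$ multiplies coordinate $I$ by $x_n^{\sigma(I)}$, where $\sigma(I)=\sum_{y\in I}y$. Suppose that coordinates $I$ and $I'$ of $V'_j$ are both nonzero. Their ratio along the sequence has a finite nonzero limit, so $\langle\sigma(I)-\sigma(I'),\xi_n\rangle$ is bounded. Hence $\langle\sigma(I),w\rangle=\langle\sigma(I'),w\rangle$.

It follows that each $V'_j$ is invariant under the diagonal map $z^y\mapsto e^{\langle w,y\rangle}z^y$. The eigenspaces of this map are the spaces $V(X_i)$, where the $X_i$ are the level sets of $\langle w,\cdot\rangle$ on $X$. There are at least two of them, since $X$ has dimension $d$.

Choose a basis of eigenvectors adapted to the flag $(V'_j)$. Its members in $V(X_i)$ form a basis of $V(X_i)$, and with their inherited weights they have exponent at most $\alpha$. Using these bases in (1) gives

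$$\sum_i\Phi(X_i)\le e^{2\alpha}\sum_je^{-\lambda_j}=\Phi(X).\qquad\square$$

For the compact case we need a psh function whose growth is controlled by $K$. Define

$$Q=\Big\{p\in[0,\infty)^M:\ \sum_jp_j=1,\ \langle p,\lambda\rangle\ge2\alpha\Big\}.$$

Comparison with zero weights gives $e^{2\alpha}\sum_je^{-\lambda_j}\le M$. Thus $\lambda_1\ge2\alpha$, and $Q$ is a nonempty polytope. Let $\psi$ be the maximum of $\sum_jp_j\log|s_j|$ over the vertices $p$ of $Q$. This function is psh.

**Lemma 4.** *Near $\mathbf 1$ we have $\psi\le2\alpha\varphi+\mathcal O(1)$. For every $\beta\in(0,1)$, the function $e^{-\beta\psi}$ is locally integrable on $\mathbb T$.*

*Proof.* Normalize so that $|s_j|<1$ near $\mathbf 1$. Then $\varphi\le0$ and $\log|s_j|\le\lambda_j\varphi$ for all $j$, which gives the first claim.

Put $g(\ell)=\min_{p\in Q}\langle p,\ell\rangle$. We first show that

$$g(\ell)\le2c_x(s,\ell)\qquad\text{for all }x\in\mathbb T,\ \ell\in[0,\infty)^M.\tag{2}$$

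Assume that the right side is finite. By linear programming duality, there are $a\ge0$ and $b\in\mathbb R$ with $g(\ell)=2\alpha a-b$ and $a\lambda_j-b\le\ell_j$ for all $j$. If $a=0$, then $g(\ell)\le\min_j\ell_j=0$ by (P2). If $a>0$, then

$$\sum_je^{-\ell_j/a}\le e^{b/a}\sum_je^{-\lambda_j}.$$

Compare the minimizer with the basis $s(x\,\cdot)$ and the weights $\ell/a$. This gives $b/a+2c_x(s,\ell)/a\ge2\alpha$, which is (2).

Now fix $x$, normalize so that $|s_j|<1$ near $x$, and let $k$ be a positive integer. For $z$ near $x$ and outside the zero sets of the $s_j$, put $\ell_j=-\log|s_j(z)|$ and $t=\max_j\ell_j$. Round $\ell/t$ down to a vector $\ell'\in\{0,1/k,\dots,1\}^M$. Its largest coordinate is 1, and

$$\varphi_{s,\ell'}(z)\le-t,\qquad-\psi(z)=g(\ell)\le t\,(g(\ell')+1/k).$$

Summing over the finitely many possible $\ell'$, we get, almost everywhere near $x$,

$$e^{-\beta\psi}\le\sum_{\ell'}\exp\big(-\beta\,(g(\ell')+1/k)\,\varphi_{s,\ell'}\big).$$

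Each $c_x(s,\ell')$ is at least $\min_jc_x(\log|s_j|)>0$. For large $k$, (2) therefore gives $\beta(g(\ell')+1/k)<2c_x(s,\ell')$ for every $\ell'$. So every summand is integrable near $x$. □

**Lemma 5.** *If $Z$ is compact, then $X$ is wide.*

*Proof.* We use the cutoff argument of Hörmander and Bombieri. Fix $v\in\mathbb R^d$. We must find an integer point in $v+K/2$.

Let $\chi$ be a smooth function with compact support in $\mathbb T$ that equals 1 near $Z$. The support $S$ of $\bar\partial\chi$ is compact and misses $Z$. So there are $\alpha''>\alpha'>\alpha$ such that $e^{-2\alpha''\varphi}$ is integrable near $S$. For $\eta\in(0,1)$, consider the psh function

$$W=\frac{1-\eta}2\,\psi+\eta\alpha'\varphi+\langle v+\mathbf 1,\log|z|\rangle.$$

By Lemma 4, $W\le((1-\eta)\alpha+\eta\alpha')\varphi+\mathcal O(1)$ near $\mathbf 1$. The coefficient exceeds $\alpha$, so $e^{-2W}$ is not integrable near $\mathbf 1$.

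Put $\kappa=\eta\alpha'/\alpha''$ and $\beta=(1-\eta)/(1-\kappa)<1$. Near $S$, the function $e^{-2W}$ is at most a constant times

$$(e^{-\beta\psi})^{1-\kappa}\,(e^{-2\alpha''\varphi})^\kappa.$$

It is therefore integrable near $S$, by Lemma 4 and Hölder's inequality.

Statement 4 now gives a function $U$ with $\bar\partial U=\bar\partial\chi$ and

$$\int_{\mathbb T}|U|^2e^{-2W}(1+\|z\|^2)^{-\eta}\,dV<\infty.$$

The function $F=\chi-U$ is holomorphic on $\mathbb T$. Near $\mathbf 1$, the function $U=1-F$ is continuous, so finiteness of the integral forces $U(\mathbf 1)=0$. Thus $F\not\equiv0$.

Write $z=e^{\xi+i\vartheta}$, so that $dV=e^{2\langle\mathbf 1,\xi\rangle}d\xi\,d\vartheta$, and let $h_K$ be the support function of $K$. Since $s_j\in V(X)$, we have $\psi\le h_K(\xi)+\mathcal O(1)$ on $\mathbb T$. Both $\varphi$ and $\log(1+\|z\|^2)$ are at most a constant times $1+\|\xi\|$. Hence, for some $R$ independent of $\eta$, the function $U$ is square integrable against

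$$\exp\big(-(1-\eta)h_K(\xi)-2\langle v,\xi\rangle-2R\eta\|\xi\|\big)\,d\xi\,d\vartheta.$$

The same holds for $F$, because $\chi$ has compact support.

Choose $y\in\mathbb Z^d$ at which the Laurent coefficient of $F$ is nonzero. Parseval's identity in $\vartheta$ gives

$$\int_{\mathbb R^d}\exp\big(2\langle y-v,\xi\rangle-(1-\eta)h_K(\xi)-2R\eta\|\xi\|\big)\,d\xi<\infty.$$

So $y-v$ is within distance $R\eta$ of $\frac{1-\eta}2K$, since otherwise the exponent would be positive on an open cone. As $\eta\to0$, only finitely many $y$ can occur. One of them lies in $v+K/2$. □

*Proof of Theorem 1.* The bound $\Phi\ge1$ follows from (P2). For the upper bound, take a basis adapted to the order of vanishing at $\mathbf 1$. The number of its members of order $k$ is at most the number of monomials of degree $k$ in $d$ variables. Put $t=\log(3/2)$ and $\lambda_j=t\cdot\operatorname{ord}s_j$. Then $\sum_je^{-\lambda_j}\le(1-e^{-t})^{-d}=3^d$. Also $\varphi_{s,\lambda}\le t^{-1}\log\|z-\mathbf 1\|+\mathcal O(1)$ near $\mathbf 1$, so $c_{\mathbf 1}(s,\lambda)\le td$. Thus $\Phi\le(9/4)^d3^d$.

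For property 2, take a minimizer for $X$ with sorted weights, and intersect its flag with $V(X')$. This gives a basis $s'_i\in V_{j(i)}$ of $V(X')$ with distinct indices $j(i)$. Now apply (P4).

For property 3, note that affine automorphisms of $\mathbb Z^d$ preserve $\Phi$. Indeed, they act by a monomial change of coordinates followed by multiplication by a monomial. We may therefore assume $\operatorname{aff}X=\mathbb R^m\times\{0\}$. All functions in (1) then depend only on the first $m$ variables, so we may assume $m=d$.

Take a minimizer. If $\lambda=0$, then $\Phi(X)=|X|$. In this case we split $X$ by generic parallel hyperplanes into singletons, each of potential 1. If $\lambda\ne0$, then Lemma 5 shows that $Z$ is not compact, and Lemma 3 gives the partition. □

# 4 Lattice Arms with a Concave Structure

A *cell* is a nonempty set $X\subset\mathcal A$ such that $X=\operatorname{conv}(X)\cap(c+3\mathbb Z^d)$ for some $c\in\{0,1,2\}^d$. We apply Sections 2.2 and 3 to cells with $c+3\mathbb Z^d$ in place of $\mathbb Z^d$. A centre of a cell belongs to the cell, and its nonempty hyperplane sections are cells. The residue condition ensures that the two points trisecting a segment between members of a cell are arms.

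## 4.1 Algorithm

Let $C_1$ and $C$ be large absolute constants, chosen in this order in the proof. Put

$$\Gamma=60^d,\qquad r_j=\frac{2^j\varepsilon}{21\,\Gamma},\qquad\zeta=\log\frac1\delta+C_1d,\qquad n_j=\left\lceil\frac{2(\zeta+j)}{r_j^2}\right\rceil.$$

Let $J$ be the least $j\ge0$ with $n_j=1$. Finally, put

$$H=\log\left(2+\min\left\{N,\frac B\varepsilon\right\}\right),\qquad\bar T=C^d\left(H+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

**Algorithm 1** (one round)

**Input:** a cell $X$ with a centre $u$

**Output:** a candidate arm or a new cell

1. Let $D=D_u$, and let $\|\cdot\|_D$ be the norm with unit ball $D$. Choose a maximal set $Y\subset X$ with pairwise distances at least $1/7$ in this norm. For each $x\in X$, fix $y(x)\in Y$ with $\|x-y(x)\|_D\le1/7$.
2. For $y\in Y$, put $a_y=(u+2y)/3$ and $b_y=(2u+y)/3$.
3. For $j=J,J-1,\dots,0$:
   - Take $n_j$ new samples of $u$ and of each $a_y$ and $b_y$. Denote the sample means by $\hat f$, and put $\hat\omega=\hat f(u)-\min_y\hat f(b_y)$.
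   - If $\hat\omega\ge18r_j$, **return** the cell $X^+=X\cap\operatorname{conv}X'$, where
$$X'=\{u\}\cup\{x\in X:\hat f(a_{y(x)})>\hat f(u)-\tfrac78\hat\omega\}.$$
4. **Return** the candidate $u$.

**Algorithm 2**

**Input:** $\varepsilon$, $\delta$, $B$

**Output:** an arm

1. Start with the list of the nonempty sets $\mathcal A\cap(c+3\mathbb Z^d)$.
2. While the list is not empty, remove a cell $X$ from it.
   - If $|X|=1$, record its element as a candidate.
   - If $|X|\ge2$ and $X$ has no centre, add the parts given by Theorem 1 to the list. This is possible by Lemma 1.
   - Otherwise run Algorithm 1. Record its candidate, or add its new cell to the list.
3. Sample each candidate $\lceil32\varepsilon^{-2}\log(4\cdot21^d/\delta)\rceil$ times, and **return** one with the largest sample mean.

If the number of samples is ever about to exceed $\bar T$, the algorithm stops and returns an arbitrary arm. This cap is its only use of $B$.

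## 4.2 Sample Complexity

**Theorem 2.** *Under Assumptions 1–3, for every $\varepsilon>0$ and $\delta\in(0,1/2]$, Algorithm 2 is $(\varepsilon,\delta)$-PAC with sample complexity*

$$C^d\left(\log\left(2+\min\left\{N,\frac B\varepsilon\right\}\right)+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

We prove three lemmas first. The difficulty of a round is measured by

$$\omega=f(u)-\min_{y\in Y}f(b_y).$$

**Lemma 6.** *In every round, $|Y|\le\Gamma$, $\omega\ge0$, and the following hold.*

1. *$f\ge f(u)-\omega/4$ on $u+D/14$.*
2. *$f\le f(u)+\Gamma\omega/2$ on $K$.*
3. *If $x\in X$ and $f(a_{y(x)})\le f(u)-3\omega/4$, then $f(x)\le f(u)-\omega/2$.*
4. *If $\omega>0$, then the convex hull of $u$ and all $x\in X$ with $f(a_{y(x)})>f(u)-\omega$ has volume at most $(1-24^{-m})\operatorname{vol}K$.*

*Proof.* Translate so that $u=0$. Take any points of $K$ at pairwise distances at least $1/7$. The translates of $D/14$ around them have disjoint interiors and lie in $\frac{15}{14}K$. So there are at most $15^m4^m\le\Gamma$ such points. This proves $|Y|\le\Gamma$. Applied to points on the segment $[0,x]$, it also gives

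$$7\|x\|_D\le\Gamma\qquad(x\in K).\tag{3}$$

We have $K\subset\operatorname{conv}Y+K/7$. Comparing support functions gives $\frac67K\subset\operatorname{conv}Y$. Since $b_y=y/3$, concavity yields

$$f\ge f(0)-\omega\quad\text{on }\tfrac27K.\tag{4}$$

Thus $\omega\ge0$, and claim 1 follows by concavity.

For claim 2, let $x\in K\setminus\{0\}$ and $t=2/(7\|x\|_D)$. Then $-tx\in\frac27K$. By concavity, (4) and (3),

$$f(x)-f(0)\le\frac{f(0)-f(-tx)}t\le\frac\omega t\le\frac{\Gamma\omega}2.$$

For claim 3, write $a_{y(x)}=\frac23x+\frac13q$, where $q=2(y(x)-x)\in\frac27K$. By concavity and (4),

$$f(x)\le\tfrac32f(a_{y(x)})-\tfrac12f(q)\le f(0)-\tfrac58\omega.$$

For claim 4, let $b$ be a point $b_y$ of least mean, and let $-\theta$ be a supergradient at $b$. Put $h=\max_{z\in K}\langle\theta,z\rangle$. Every $z\in K$ with $f(z)>f(b)$ satisfies $\langle\theta,z\rangle<\langle\theta,b\rangle\le h/3$. Taking $z=0$ shows that $h>0$. Taking $z=a_{y(x)}$ shows that each $x$ in claim 4 satisfies

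$$\langle\theta,x\rangle\le\frac h2+\frac h7<\frac{2h}3.$$

Let $z^*\in K$ attain $h$. The set $\frac56z^*+\frac16D$ lies in $K$, and $\langle\theta,\cdot\rangle\ge2h/3$ on it. It therefore misses the convex hull in question, and its volume is at least $24^{-m}\operatorname{vol}K$. □

The *scale* of a round is the least integer $i\ge0$ with $\omega<21r_{i+1}$. It is determined before the round takes any sample. A round is *accurate* if, at every level $j$ that it carries out, all sample means have error at most $\max\{r_j,\omega/16\}$.

**Lemma 7.** *Conditionally on the past, a round of scale $i$ is inaccurate with probability at most $12\Gamma e^{-\zeta-i}$. If it is accurate, the following hold.*

1. *It takes at most $3\Gamma\,(1+8\zeta(i+1)4^{-i}r_0^{-2})$ samples.*
2. *If it returns $u$, then $f(u)\ge\max_Xf-\varepsilon/2$.*
3. *If it returns $X^+$, then $\omega\ge16r_0$, every $x\in X\setminus X^+$ has $f(x)\le f(u)-\omega/2$, and $\operatorname{vol}\operatorname{conv}X^+\le(1-24^{-m})\operatorname{vol}K$.*

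*Proof.* At most $3\Gamma$ arms are sampled. If $i\ge1$, then $\omega\ge21r_i$. So the error allowed at level $j$ is always at least $r_{\max\{i,j\}}$. For $j=i-k$ with $k\ge1$, the inequality $\zeta\ge1$ gives $(\zeta+j)4^k\ge\zeta+i+2k$. By Statement 1, the round is inaccurate with probability at most

$$6\Gamma\Big(\sum_{j\ge i}e^{-\zeta-j}+\sum_{k\ge1}e^{-\zeta-i-2k}\Big)\le12\Gamma e^{-\zeta-i}.$$

Suppose now that the round is accurate. If $\omega\ge21r_j$, then at level $j$ we have $\hat\omega\ge7\omega/8>18r_j$. So the round never goes below level $\min\{i,J\}$. Since $n_J=1$ and $n_j\le4(\zeta+j)/r_j^2$ for $j<J$, summation gives claim 1. The same observation shows that $u$ is returned only if $\omega<21r_0$. Claim 2 then follows from Lemma 6(2).

If $\omega<16r_j$, then $\hat\omega\le\omega+2r_j<18r_j$. So when a cell is returned at level $j$, we have $\omega\ge16r_j$, and all errors at that level are at most $\omega/16$. The threshold defining $X'$ equals $\frac18\hat f(u)+\frac78\min_y\hat f(b_y)$, which is within $\omega/16$ of $f(u)-7\omega/8$. Consequently,

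$$x\in X'\setminus\{u\}\ \Rightarrow\ f(a_{y(x)})>f(u)-\omega,$$
$$x\in X\setminus X'\ \Rightarrow\ f(a_{y(x)})\le f(u)-\tfrac34\omega.$$

Parts 3 and 4 of Lemma 6 give claim 3. □

A *phase* is a maximal sequence of rounds on cells of the same dimension, in which each round receives the cell returned by the previous one. The second bound in the next lemma does not depend on $N$. This is why the two costs in Theorem 2 add.

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. Suppose that a phase has at least $T$ rounds and that the first $T-1$ are accurate. Then $T\le C_0^dH$. For every $i$, at most $C_0^d(i+1)$ of the first $T$ rounds have scale $i$.*

*Proof.* Use the index $t$ for the objects of round $t$, and put $v_t=\operatorname{vol}K_t$. Statement 2 and the definition of a centre give, for $0<\rho\le1$,

$$v_t\ge\frac1{m!},\qquad|X_t|\le(m+1)!\,v_t,\qquad|X_t\cap(u_t+\rho D_t)|\ge(\rho/8)^mv_t.\tag{5}$$

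In particular $v_1\le8^mN$. By Lemma 7, $v_{t+1}\le(1-24^{-m})v_t$ for $t<T$. Hence

$$T\le1+24^d\log(8^dd!\,N).\tag{6}$$

Accurate rounds never remove a best arm of their cell, so $f^*=\max_{X_t}f$ is the same for all $t\le T$. Define

$$G_t=f^*-f(u_t)+\omega_t/2.$$

Then $G_t\le B$, and $G_t\le\Gamma\omega_t$ by Lemma 6(2). For $t<T$, Lemma 7 gives $G_t\ge\omega_t/2\ge8r_0$.

Put $\tau=\lceil24^d\log(112^d(d+1)!)\rceil$, and suppose that $t+\tau\le T$. By (5) and the decrease of the volume,

$$|X_{t+\tau}|<112^{-m}v_t\le|X_t\cap(u_t+D_t/14)|.$$

So some arm $x\in u_t+D_t/14$ is removed in a round $s$ with $t\le s<t+\tau$. Lemmas 6(1) and 7(3) give

$$f(u_t)-\omega_t/4\le f(x)\le f(u_s)-\omega_s/2.$$

It follows that

$$G_s\le G_t-\frac{\omega_t}4\le\Big(1-\frac1{4\Gamma}\Big)G_t.$$

Starting from any $t\le T$, this step can be applied $k=\lfloor(T-t)/\tau\rfloor$ times. If $k\ge1$, it ends at a round before $T$, so $8r_0\le e^{-k/(4\Gamma)}G_t$. Writing $\log^+=\max\{\log,0\}$, we obtain in all cases

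$$T-t+1\le\tau\Big(1+4\Gamma\log^+\frac{G_t}{8r_0}\Big).\tag{7}$$

For $t=1$ we have $G_1/(8r_0)\le3\Gamma B/\varepsilon$. Together with (6), this gives $T\le C_0^dH$. If $t$ is the first round of scale $i$, then $G_t/(8r_0)\le6\Gamma2^i$, and (7) gives the second bound. □

*Proof of Theorem 2.* Consider the algorithm without the cap. Its cells form a forest with at most $3^d$ roots. By Theorem 1, the potentials of the children of a cell sum to at most the potential of that cell. Every potential is at least 1, so the forest never has more than $3^d(27/4)^d\le21^d$ leaves. In particular, there are at most $21^d$ candidates. Splitting lowers the dimension, so a path from a root meets at most $d$ phases. There are therefore at most $d\,21^d$ phases.

Sum the conditional failure probabilities of Lemma 7 over the rounds that are preceded only by accurate rounds. By Lemma 8, the probability that some round is inaccurate is at most

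$$d\,21^d\sum_{i\ge0}C_0^d(i+1)\cdot12\Gamma e^{-\zeta-i}.$$

This is at most $\delta/2$ when $C_1$ is large enough.

Suppose that all rounds are accurate. By Lemmas 7 and 8, step 2 of Algorithm 2 terminates, and the number of samples it takes is at most

$$d\,21^d\cdot3\Gamma\,C_0^d\Big(H+\frac{8\zeta}{r_0^2}\sum_{i\ge0}(i+1)^24^{-i}\Big)=2^{\mathcal O(d)}\Big(H+\frac1{\varepsilon^2}\log\frac1\delta\Big).$$

Step 3 obeys a bound of the same form. For large enough $C$, the cap is therefore not reached.

An optimal arm stays in some cell until that cell produces a candidate. By Lemma 7, this candidate is $\varepsilon/2$-optimal. By Statement 1, with conditional probability at least $1-\delta/2$, all sample means in step 3 have error at most $\varepsilon/4$. The returned arm is then $\varepsilon$-optimal. □

## 4.3 Lower Bound on the Sample Complexity

Let $\mathcal A=\{0,\dots,n-1\}\times\{0,1\}^{d-1}$, where $n\ge2$. This set consists of $2^{d-1}$ parallel *lines* of arms, each on an edge of its convex hull. Means that are concave along each line therefore agree with their least concave majorant, and so they define a concave instance.

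**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $\delta\le1/8$ and $3\varepsilon\le B\le\infty$. For every $(\varepsilon,\delta)$-PAC algorithm on this arm set, there is an instance with Gaussian rewards of variance 1 on which the expected number of samples is at least*

$$c\,2^d\left(\log\left(2+\min\left\{n,\frac B\varepsilon\right\}\right)+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

Since $N=2^{d-1}n$, this matches Theorem 2 up to a factor $2^{\mathcal O(d)}$. The case $d=1$, $B=\infty$ is the problem of [1]. The proof combines a standard change of measure [3, 20] with nested instances in the style of Nemirovski and Yudin [18].

*Proof.* Let $T^*$ be the supremum of the expected number of samples over the Gaussian instances. We may assume that it is finite.

*The cost of noise.* Let $\mathbb P_0$ correspond to $f=0$. For each of the $2^d$ vertices $v$ of $\operatorname{conv}\mathcal A$, define $\mathbb P_v$ as follows. On the line through $v$, the mean rises linearly from 0 at the other end to $3\varepsilon$ at $v$. All other means are zero. Let $E_v$ be the event that the output is $\varepsilon$-optimal for this instance.

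The events $E_v$ are disjoint, so at least $2^{d-1}$ vertices have $\mathbb P_0(E_v)\le1/2$. Fix such a vertex, and let $t_v$ be the expected number of samples on its line under $\mathbb P_0$. Since $\mathbb P_v(E_v)\ge1-\delta$, Statement 5 gives

$$\frac{9\varepsilon^2}2\,t_v\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta.$$

The two laws agree on the event that this line is never sampled, so also $t_v\ge\mathbb P_v(E_v)-\mathbb P_0(E_v)\ge3/8$. Each line contains two vertices. Summing over $v$ gives

$$T^*\ge2^{d-2}\max\left\{\frac38,\ \frac{\log(1/\delta)}{27\varepsilon^2}\right\}.\tag{8}$$

*The cost of searching.* Let $k$ be the largest positive integer with $4^{k+1}\le n-1$ and $2\cdot12^k\varepsilon\le B$. If there is none, then $\min\{n,B/\varepsilon\}$ is bounded by an absolute constant, and (8) suffices. Otherwise, place the arms of each line evenly in $[-4^k,4^k]$. Their spacing is at most $1/2$.

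For signs $\sigma_0,\dots,\sigma_{k-1}\in\{\pm1\}$ and $0\le i<k$, put

$$z_i=\sum_{l=i}^{k-1}\sigma_l4^l,\qquad W_i=\{x:|x-z_i|<4^i\},\qquad h_i(x)=3^i(2|x-z_i|-4^i).$$

Let $h=\max_ih_i$, which is convex. The windows are nested, $W_0\subset\dots\subset W_{k-1}$. Given the signs with index above $i$, the two possible windows $W_i$ are disjoint.

For $l<i$ we have $|z_l-z_i|\le(4^i-1)/3$. So if $t=|x-z_i|\ge4^i$, then $h_l(x)\le3^{i-1}\cdot\frac83t\le3^it\le h_i(x)$. Thus, outside $W_i$, the value $h(x)$ is at least 1 and depends only on $\sigma_i,\dots,\sigma_{k-1}$. Direct substitution shows that $-1\le h\le12^k$ on $[-4^k,4^k]$, and that $h\le-1/2$ within distance $1/4$ of $z_0$.

Draw independent uniform signs for each of the $R=2^{d-1}$ lines, and choose one special line uniformly. Use the means $-\varepsilon h$ on the special line and $-\varepsilon\max\{h,1\}$ on the others. The range is at most $B$, and every $\varepsilon$-optimal arm lies in the window $W_0$ of the special line.

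We give the learner extra information. A query at $x$ uncovers the hidden signs of its line in decreasing order of index. It stops once the uncovered signs show that $x$ is outside some window, or no hidden sign remains. When all signs of a line are uncovered, we call the line *open* and reveal whether it is special.

This information determines the mean at $x$, so the reward reveals nothing further. Each newly uncovered sign ends the uncovering with conditional probability at least $1/2$. A query therefore uncovers at most two signs in conditional expectation. Add one last query at the output, and let $O$ be the final number of open lines. Then

$$k\,\mathbb E[O]\le2(T^*+1).$$

If the output is $\varepsilon$-optimal, the special line is open. Until it opens, it is conditionally uniform among the unopened lines. So it is among the first $\lfloor R/2\rfloor$ lines opened with probability at most $1/2$. It follows that $\mathbb P(O>R/2)\ge3/8$, and hence $T^*+1\ge3kR/32$.

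By (8), $T^*+1\le7T^*$. Also, $k$ is at least an absolute constant times $\log(2+\min\{n,B/\varepsilon\})$. Combining the resulting bound with (8) proves the theorem. □

# 5 Lipschitz Continuous Case

For a concave $L$-Lipschitz mean function on $[0,1]$, Theorem 10 of [1] gives the sample complexity $\mathcal O(\varepsilon^{-2}(\log^2(L/\varepsilon)+\log(L/\varepsilon)\log(1/\delta)))$. Theorem 2 improves this as well.

**Corollary 1.** *Suppose that the arms are the points of $[0,1]$, the rewards are 1-subgaussian, and the mean function is concave with known Lipschitz constant $L>0$. For $\delta\le1/2$, there is an $(\varepsilon,\delta)$-PAC algorithm with sample complexity*

$$\mathcal O\left(\log\left(2+\frac L\varepsilon\right)+\frac1{\varepsilon^2}\log\frac1\delta\right).$$

*Proof.* An equally spaced grid of mesh at most $\varepsilon/L$ that includes both endpoints contains an $\varepsilon/2$-optimal point. Apply Theorem 2 to this grid with accuracy $\varepsilon/2$ and $B=L$. □

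# 6 Conclusion

## 6.1 Contributions of the Paper

For $n$ arms with concave means, the optimal sample complexity is $\Theta(\log n+\varepsilon^{-2}\log(1/\delta))$. The same additive upper bound holds for the integer points of every bounded convex set in $\mathbb R^d$. The worst-case dimension factor is $2^{\Theta(d)}$. If the range of the means is bounded, the number of arms can be removed from the bound entirely.

## 6.2 Future Directions

The base of the exponential remains open: our lower bound has base 2, while the constant in Theorem 2 is large. We have counted only samples. We give no efficient way to compute the centres or the partitions, and it would be useful to attain Theorem 2 with a comparable running time.

# A Results Used in the Proofs

**Statement 1.** *(Subgaussian concentration [19])* The mean of $n$ independent 1-subgaussian samples differs from its expectation by more than $r$ with probability at most $2e^{-nr^2/2}$.

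**Statement 2.** *(Blichfeldt's bounds [21])* Consider a lattice of determinant 1 in $\mathbb R^m$. An $m$-dimensional lattice polytope $K$ has volume at least $1/m!$ and contains at most $m+m!\operatorname{vol}K$ lattice points. A convex body $D$ that is symmetric about a lattice point contains at least $2^{-m}\operatorname{vol}D$ lattice points.

**Statement 3.** *(Demailly and Kollár [22, Theorem 0.2 and Section 1])* Let $x$ be a point of a complex manifold. On locally integrable psh functions, the map $\varphi\mapsto c_x(\varphi)$ takes values in $(0,\infty]$ and is lower semicontinuous for $L^1_{\rm loc}$ convergence.

**Statement 4.** *(Hörmander's estimate [23])* Let $\Omega\subset\mathbb C^d$ be a pseudoconvex domain, such as $\mathbb T$. Let $W\not\equiv-\infty$ be psh on $\Omega$, and let $\eta>0$. Let $\gamma$ be a smooth, compactly supported, $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-2W}dV<\infty$. Then there is $U\in L^2_{\rm loc}(\Omega)$ with $\bar\partial U=\gamma$ and

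$$\int_\Omega|U|^2e^{-2W}(1+\|z\|^2)^{-\eta}\,dV<\infty.$$

This is the $L^2$ estimate for the strictly psh weight $2W+\eta\log(1+\|z\|^2)$.

**Statement 5.** *(Change of measure [20, Lemma 1])* Consider two instances with Gaussian rewards of variance 1 and means $f$ and $f'$, and an algorithm that stops almost surely. Let $t_x$ be its expected number of samples of arm $x$ under $f$. If an event determined by the run has probability $p$ under $f$ and $q$ under $f'$, then

$$\frac12\sum_xt_x\,(f(x)-f'(x))^2\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.$$
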